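# HIGHER-ORDER EFFICIENT ESTIMATION OF MONOTONE BOUNDARIES

Claude

*Autonomous unpublished manuscript*

Let $n$ independent points be uniformly distributed in a set $G\subseteq[0,1]^d$ which has a monotone boundary and contains strips of fixed width along $d$ faces of the cube. Korostelev, Simar and Tsybakov found the leading term of the minimax Hausdorff error in estimating $G$. We find the next two terms, and the limit of the minimax risk on the scale of the random fluctuations of the error. In the Euclidean plane the minimax mean error is
$$\left(\frac{\log n-2\log\log n+3.235\ldots+o(1)}{2\pi n}\right)^{1/2}.$$
In general the constant term involves a packing constant. We prove that it exists in every dimension and compute it for $d=2$ and for the maximum norm. For densities proportional on $G$ to a continuous positive function, we obtain the exact leading constant and attain it without knowledge of this function.

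*Key words and phrases.* Monotone boundary, free disposal hull, Hausdorff distance, higher-order minimax risk, Gumbel distribution, antichain.

## 1. Introduction

Suppose that an unknown set with a monotone boundary is to be recovered from a uniform sample. We ask how small the worst-case Hausdorff error of an estimator can be, to an accuracy at which the randomness of this error becomes visible.

Let $d\ge2$, $K=[0,1]^d$ and $\mathbf 1=(1,\dots,1)$. Vectors are ordered coordinatewise, and $[x,y]=\{z:x\le z\le y\}$. Fix $0<\Delta<1$. Let $\mathscr G$ be the class of closed sets $G\subseteq K$ such that
$$[x,\mathbf 1]\subseteq G\ \text{ for all }x\in G,\qquad G\supseteq\{x\in K:\max_jx_j\ge1-\Delta\}. \tag{1}$$
After the reflection $x_d\mapsto1-x_d$, this is the class of sets under monotone functions studied by Korostelev, Simar and Tsybakov (1995), cited below as KST.

The observations $X_1,\dots,X_n$ are independent and uniform in $G\in\mathscr G$. An estimator $\hat G_n$ is a nonempty closed subset of $K$ depending measurably on them. The basic example is the *free disposal hull* of Deprins, Simar and Tulkens (1984),
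$$F_n=\bigcup_{i=1}^n[X_i,\mathbf 1].$$

KST proved that in the plane the minimax Hausdorff error is asymptotic to $(\log n/(2\pi n))^{1/2}$, and that the neighbourhood of $F_n$ of this radius attains it. They also gave the leading constant for $d\ge3$. At that order the error is deterministic, and the same estimator is efficient for all losses.

We determine the minimax risk on a scale which is finer by a factor of order $\log n$. On this scale the optimal worst-case error behaves as $\xi+|\xi-a|$, where $\xi$ is a Gumbel variable and $a$ is chosen according to the loss. A neighbourhood of $F_n$ is still optimal among all estimators, but its radius must be smaller than that of KST. For the mean error, their radius wastes a fraction of the sample asymptotic to $2\log\log n/\log n$. We also find the exact leading constant for nonuniform densities, a question left open in Section 6 of KST.

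The main theorem is stated in Section 2, and the packing constant which enters it is studied in Section 3. Sections 4 and 5 prove the lower and the upper bound. Section 6 computes the deficiency of the first-order efficient estimator, and Section 7 treats nonuniform densities.

We know of no earlier minimax result for this problem beyond the leading term. Pointwise limit laws for the free disposal hull are due to Park, Simar and Weiner (2000) and Daouia, Florens and Simar (2010). Reiß and Selk (2017) estimate linear functionals of a monotone boundary efficiently. Gumbel limits are known for maximal spacings [Janson (1987)], coverage radii [Penrose (2023)] and Hausdorff errors of convex hulls [Bräker, Hsing and Bingham (1998), Sonnleitner (2025)]. These limits concern a given statistic and a fixed set. Here we optimize over all estimators and all sets, and the least favourable sets change with $n$.

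Enlarging $F_n$, cutting sectors from the corners of a staircase and covering the boundary by a net are all ideas of KST. Our lower bound uses a sparse prior, a device familiar from Donoho, Johnstone, Hoch and Stern (1992). The lattice version of our packing problem is the classical question of how many generators a monomial ideal of given colength can have; see Berman (1981). We bound it by the random chain method of Lubell (1966). The existence of the packing constant is proved by patching near tangent planes, in the spirit of Cohn, Kenyon and Propp (2001).

## 2. Definitions and the main result

Fix $1\le p\le\infty$. We write $|\cdot|$ for the $\ell_p$-norm and $\|\cdot\|$ for the maximum norm, so that $\|x\|\le|x|\le d\|x\|$. The distance $\operatorname{dist}$ from a point to a set and the Hausdorff distance $H$ are taken in $|\cdot|$. KST consider $p=2$. Put
$$F_n^r=\{x\in K:\operatorname{dist}(x,F_n)\le r\}.$$

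Let $x_+$ be the coordinatewise positive part of $x$, let $\operatorname{mes}$ be Lebesgue measure, and let $\omega$ be the measure of the unit ball. Set $\kappa=2^{-d}\omega$ and $\alpha=(d-1)/d$. The *sector* $W(u,\rho)=\{x\ge u:|x-u|<\rho\}$ has measure $\kappa\rho^d$.

Call a finite set $A\subset\mathbb R^d$ *separated* if $|(u-v)_+|\ge1$ for every ordered pair of distinct points $u,v\in A$. For $A\subset[0,\infty)^d$ define
$$\operatorname{vol}(A)=\operatorname{mes}\bigcup_{u\in A}[0,u+\mathbf 1].$$
Let $N(V)$ be the largest cardinality of a separated $A\subset[0,\infty)^d$ with $\operatorname{vol}(A)\le V$.

**PROPOSITION 1.** *The limit $\theta=\lim_{V\to\infty}N(V)/V^\alpha$ exists, and*
$$\theta_0\le\theta\le(d-1)^{(d-1)/p}\,\theta_0,\qquad\theta_0=d\,(d!)^{-1/d}.$$
*In particular, $\theta=\sqrt2$ if $d=2$, and $\theta=\theta_0$ if $p=\infty$.*

For large $n$ define
$$T_n=\alpha\log n-2\alpha\log\log n+\alpha\log\frac{\kappa}{e\alpha}+\log\theta,\qquad r_n=\Big(\frac{T_n}{\omega n}\Big)^{1/d},\qquad b_n=\frac{r_n}{dT_n}. \tag{2}$$
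A *loss function* is a continuous nondecreasing $w:\mathbb R\to\mathbb R$ such that $|w|$ is bounded by a polynomial. It may take negative values. The risk is
$$R(G,\hat G_n)=E_G\,w\Big(\frac{H(\hat G_n,G)-r_n}{b_n}\Big).$$
Let $\xi$ have the Gumbel distribution $P\{\xi\le y\}=\exp(-e^{-y})$, and put
$$J(w,a)=Ew(\xi+|\xi-a|)=Ew(\max\{a,2\xi-a\}).$$
This function is continuous in $a$ and tends to its supremum or to $+\infty$, namely to $w(+\infty)$, as $|a|\to\infty$. So it attains its minimum.

**THEOREM 1.** *For any $d\ge2$, $1\le p\le\infty$, $0<\Delta<1$ and any loss function $w$,*
$$\lim_{n\to\infty}\inf_{\hat G_n}\sup_{G\in\mathscr G}R(G,\hat G_n)=\min_{a\in\mathbb R}J(w,a).$$
*If $a$ attains the minimum, then the estimator $F_n^{r_n+ab_n}$ attains this limit.*

The theorem follows from two inequalities:
$$\liminf_{n\to\infty}\inf_{\hat G_n}\sup_{G\in\mathscr G}R(G,\hat G_n)\ge\min_aJ(w,a), \tag{3}$$
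$$\limsup_{n\to\infty}\sup_{G\in\mathscr G}R(G,F_n^{r_n+ab_n})\le J(w,a),\qquad a\in\mathbb R. \tag{4}$$

**COROLLARY 1.** *For every real $x$,*
$$\lim_{n\to\infty}\inf_{\hat G_n}\sup_{G\in\mathscr G}P_G\{H(\hat G_n,G)>r_n+xb_n\}=1-\exp(-e^{-x}).$$
*Moreover,*
$$\inf_{\hat G_n}\sup_{G\in\mathscr G}E_GH(\hat G_n,G)=\Big(\frac{T_n+\mu+o(1)}{\omega n}\Big)^{1/d}, \tag{5}$$
*where*
$$\mu=-\log\log2+2\int_0^{\log2}\frac{1-e^{-t}}{t}\,dt=1.5452\ldots.$$

**PROOF.** We have $\xi+|\xi-a|\ge\xi$ for all $a$, and $\xi+|\xi-x|>x$ only if $\xi>x$. The first statement follows by approximating the indicator of $(x,\infty)$ from both sides by loss functions. For (5), take $w(t)=t$. Then $J(w,a)=a+2E(\xi-a)_+$ is minimal at the median $a=-\log\log2$, where it equals $\mu$. □

For $d=p=2$, the right side of (5) is the expression in the abstract, with the constant $\log\pi-1+2\mu=3.235\ldots$.

**REMARK 1.** The least favourable sets almost fill the cube. If $\operatorname{mes}(G)=1-V$, the boundary has room for about $\theta V^\alpha\rho^{-(d-1)}$ corners separated at scale $\rho$. Increasing $V$ gives more corners, but it also raises the density and makes each corner easier to see. The proofs balance these effects at $V=\alpha/T_n$.

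**REMARK 2.** For $d\ge3$ and $p<\infty$ we have no closed form for $\theta$. In that case the first two terms of $T_n$ are explicit, and the constant term is explicit only within the bounds of Proposition 1.

We finish this section with some conventions. Write
$$T=T_n,\qquad Y=2d\log T,\qquad\rho(y)=2(r_n+yb_n).$$
A sequence is *negligible* if it is $O(T^{-k})$ for every $k$. Constants and remainder terms are uniform in $G$ and in the estimator, and $n$ is always large. From (2),
$$n\kappa\rho(y)^d=T\Big(1+\frac y{dT}\Big)^d. \tag{6}$$
This is at least $T+y$ whenever $\rho(y)\ge0$, and it equals $T+y+o(1)$ uniformly in $|y|\le3Y$. Also from (2),
$$\theta\,(\alpha/T)^\alpha(2r_n)^{-(d-1)}=(1+o(1))\,e^{T+\alpha}. \tag{7}$$

## 3. The packing constant

For $x\in\mathbb R^d$ put $\operatorname{pr}x=(x_1-x_d,\dots,x_{d-1}-x_d)$ and $\operatorname{osc}x=\max_jx_j-\min_jx_j$. Then
$$\|\operatorname{pr}x\|\le\operatorname{osc}x\le2\|\operatorname{pr}x\|. \tag{8}$$
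For finite $B\subset[0,R]^d$ and $t>0$ we have
$$\operatorname{mes}\bigcup_{b\in B}[0,b+t\mathbf 1]\le\operatorname{mes}\bigcup_{b\in B}[0,b]+dt(R+t)^{d-1}. \tag{9}$$
Indeed, the part of the first union where all coordinates are at least $t$ is a translate of the second union, and the rest lies in $d$ slabs.

**LEMMA 1.** *Let $\lambda=(d-1)^{1/p}$. Every separated $A\subset[0,\infty)^d$ satisfies*
$$\#A\le\lambda^{d-1}\theta_0\operatorname{vol}(A)^\alpha,\qquad\sum_{u\in A}\|u\|\le d\lambda^{d-1}\operatorname{vol}(A).$$

**PROOF.** For distinct $u,v\in A$, the vector $(u-v)_+$ has at most $d-1$ nonzero coordinates. Hence $\lambda(u_j-v_j)\ge1$ for some $j$. The coordinatewise integer parts of the points $\lambda u$ therefore form a set $B\subset\mathbb Z_+^d$ of $M=\#A$ pairwise incomparable points. Also $\operatorname{vol}(B)\le\lambda^d\operatorname{vol}(A)$.

The number $\operatorname{vol}(B)$ counts the points of $\mathbb Z_+^d$ lying below some point of $B$. For fixed $j$, the lattice segments $\{b-ie_j:0\le i\le b_j\}$, $b\in B$, are disjoint. Summing over $j$ and writing $s(b)=\sum_j(b_j+1)$, we get
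$$\sum_{b\in B}s(b)\le d\operatorname{vol}(B).$$
Since $\lambda\|u\|\le s(b)$, this gives the second inequality.

Now run a Pólya urn which starts with one ball of each of $d$ colours. The numbers of added balls form an increasing chain in $\mathbb Z^d_+$. Its $k$th point is uniform on $\{b:\sum_jb_j=k\}$, a set of at most $(k+d)^{d-1}/(d-1)!$ points. The chain meets $B$ at most once, so
$$(d-1)!\sum_{b\in B}s(b)^{-(d-1)}\le1.$$
By Jensen's inequality, $(d-1)!\,M^d\le(d\operatorname{vol}(B))^{d-1}$. Thus $M\le\theta_0\operatorname{vol}(B)^\alpha$. □

**PROOF OF PROPOSITION 1.** Define $\theta$ for the moment as the upper limit. Lemma 1 gives the upper bound on $\theta$. The set $\{b\in\mathbb Z_+^d:\sum_jb_j=k\}$ is separated, has $\binom{k+d-1}{d-1}$ points, and has $\operatorname{vol}$ equal to $\binom{k+d}{d}$. Hence $\theta\ge\theta_0$. It remains to show that the lower limit is at least any given $\theta'\in(0,\theta)$. We do this by copying small pieces of one good configuration along a dilation of its boundary.

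*Step 1: a limiting surface.* Take optimal sets along a sequence $V_m=L_m^d\to\infty$ which realizes the upper limit. By Lemma 1, at most $CL_m^{d-1}/R$ of their points have $\|u\|>RL_m$. Discard these points, with $R$ large and fixed, and rescale. We obtain sets $B_m\subset[0,R]^d$ such that $L_mB_m$ is separated and
$$\#B_m\ge\theta'L_m^{d-1},\qquad\operatorname{mes}\bigcup_{b\in B_m}[0,b]\le1.$$

For $y\in\mathbb R^{d-1}$, let $\sigma_m(y)$ be the highest point of the line $(y,0)+\mathbb R\mathbf 1$ lying below some point of $B_m$. Explicitly,
$$\sigma_m(y)=(y,0)+\mathbf 1\max_{b\in B_m}\min_j\,(b-(y,0))_j.$$
The map $\sigma_m$ is 2-Lipschitz in $\|\cdot\|$, and $\sigma_m(\operatorname{pr}b)=b$ for $b\in B_m$. No value of $\sigma_m$ is smaller than another in all coordinates. Along a subsequence, $\sigma_m$ converges locally uniformly to a 2-Lipschitz map $\sigma$ with
$$\operatorname{pr}\sigma(y)=y,\qquad\max_j\,(\sigma(y)-\sigma(y'))_j\ge0\quad\text{for all }y,y'. \tag{10}$$

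Fix $0<\delta<1/2$, and put $\eta=\delta^2/(6d)$ and $\Omega=[-R-1,R+1]^{d-1}$. By the theorems of Rademacher and Egorov, there are $\varepsilon\in(0,\delta)$ and a Borel set $\Omega_0\subseteq\Omega$ with $\operatorname{mes}(\Omega\setminus\Omega_0)\le\delta$ such that
$$\|\sigma(y+z)-\sigma(y)-\sigma'(y)z\|\le\eta\|z\|,\qquad y\in\Omega_0,\ \|z\|\le\varepsilon. \tag{11}$$
Fix $m$ so large that $\|\sigma_m-\sigma\|\le\eta\varepsilon$ on $\Omega$ and $\ell=\varepsilon L_m\ge d/\delta^2$.

*Step 2: patches.* Let $L\ge L_m$. For $y\in\Omega$ put $B(y)=\{b\in B_m:\|\operatorname{pr}b-y\|\le\varepsilon\}$. By (8), the projections of distinct points of a separated set are at least $1/d$ apart in $\|\cdot\|$. Hence $\#B(y)\le(2d\ell+1)^{d-1}$.

For $y\in\Omega_0$ define the *patch* $(L-L_m)\sigma(y)+L_mB(y)$, which is a separated set. Let $u$ be its point corresponding to $b\in B(y)$, and let $z=\operatorname{pr}b-y$. Then
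$$\|\operatorname{pr}u-Ly\|\le\ell,\qquad\|u-L\sigma(y+L_mz/L)\|\le3\eta\ell,\qquad\|u/L-b\|\le3\delta. \tag{12}$$
The middle bound follows from $b=\sigma_m(y+z)$ and from (11), applied at $z$ and at $L_mz/L$. The last follows from $\|\sigma(y)-b\|\le3\varepsilon$.

Take a cubic grid of spacing $g=2(1+\delta)\ell/L$, and let $A'$ be the union of the patches of all grid points in $\Omega_0$. By (12), points of different patches have projections at least $2\delta\ell$ apart. Averaging over translations of the grid, we find one for which
$$\begin{aligned}\#A'&\ge g^{-(d-1)}\int_{\Omega_0}\#B(y)\,dy\\&\ge g^{-(d-1)}\big[(2\varepsilon)^{d-1}\#B_m-\delta(2d\ell+1)^{d-1}\big]\\&\ge\big[(1+\delta)^{-(d-1)}\theta'-(2d)^{d-1}\delta\big]L^{d-1}.\end{aligned} \tag{13}$$

*Step 3: separating the patches.* Let $\bar x$ be the mean of the coordinates of $x$, and put $\Phi x=x+\delta(x-\bar x\mathbf 1)$. The inverse map $x\mapsto(x+\delta\bar x\mathbf 1)/(1+\delta)$ preserves order and does not increase $|\cdot|$. Since $x\le\Phi^{-1}(\Phi x)_+$, we have $|x_+|\le|(\Phi x)_+|$. Thus the image of each patch under $\Phi$ is separated.

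If $x$ is the difference of points of different patches, then (8), (10) and (12) give
$$\max_j(\Phi x)_j\ge\max_jx_j+\frac\delta d\operatorname{osc}x\ge-6\eta\ell+\frac{2\delta^2\ell}d=\frac{\delta^2\ell}d\ge1.$$
So the whole set $\Phi A'$ is separated.

By (12), each point of $L^{-1}\Phi A'$ is within $C_1\delta$ of $B_m$ in $\|\cdot\|$. Hence $A=\Phi A'+C_1\delta L\mathbf 1$ lies in $[0,\infty)^d$, and (9) gives $\operatorname{vol}(A)\le(1+C_2\delta)L^d$ for all large $L$. Here $C_1$ and $C_2$ depend only on $R$ and $d$. Combine this with (13), and let $L\to\infty$ and then $\delta\to0$. We obtain $\liminf N(V)/V^\alpha\ge\theta'$. □

## 4. The lower bound

We begin with a family of sets whose corners can be cut independently. Let $\bar\rho>0$, and let $u_1,\dots,u_M\in K$ be distinct points such that $\{u_l/\bar\rho\}$ is separated and $\|u_l\|+\bar\rho\le1-\Delta$. Put $W_l=W(u_l,\bar\rho)$ and
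$$G_*=\{x\in K:|(x-u_l)_+|\ge\bar\rho\text{ for all }l\}.$$
For $t\in[0,\bar\rho]^M$ define
$$G_t=G_*\cup\bigcup_{l=1}^M\{x\in K:x\ge u_l,\ |x-u_l|\ge t_l\}.$$

**LEMMA 2.** *The set $G_t$ belongs to $\mathscr G$. It is the disjoint union of $G_*$ and the sets $W_l\setminus W(u_l,t_l)$. Moreover,*
$$K\setminus G_*\subseteq\bigcup_l[0,u_l+\bar\rho\mathbf 1],\qquad\operatorname{dist}(u_l,G_t)=t_l.$$

**PROOF.** Each set in the union defining $G_t$ is closed and has the first property in (1). If $x\in K\setminus G_*$, then for some $l$ every coordinate of $x$ is less than that of $u_l+\bar\rho\mathbf 1$. This proves the inclusion and the second property in (1).

If $x\ge u_k$ and $l\ne k$, then $|(x-u_l)_+|\ge|(u_k-u_l)_+|\ge\bar\rho$. So a point of $[u_k,\mathbf 1]$ lies either in $W_k$ or in $G_*$, and it lies in no other $W_l$. This gives the decomposition. It also shows that $|(x-u_l)_+|\ge t_l$ for all $x\in G_t$. Finally, $u_l+t_le_1\in G_t$. □

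Take $\bar\rho=\rho(2Y)$ and $V=\alpha/(T\bar\rho^d)$, and choose a separated set which realizes $N(V)$. By Lemma 1, only $O(V\bar\rho)=o(V^\alpha)$ of its points have $\|u\|>(1-\Delta)/(2\bar\rho)$. Discard them and multiply the remaining points by $\bar\rho$ to obtain $u_1,\dots,u_M$. By Proposition 1, (7) and Lemma 2,
$$\log M=T+\alpha+o(1),\qquad\operatorname{mes}(G_t)\ge1-\alpha/T. \tag{14}$$

Put $\nu=(n+n^{2/3})/(1-\alpha/T)$, and define $\phi(s)\ge0$ for $s\ge-\log M$ by
$$\nu\kappa\,\phi(s)^d=\log M+s.$$
By (6) and (14), $\nu\kappa\rho(y)^d=\log M+y+o(1)$ uniformly in $|y|\le3Y$. Therefore
$$\phi(s)=2r_n+2b_n(s+o(1))\qquad\text{uniformly in }|s|\le2Y. \tag{15}$$
In particular, $\phi(Y)<\bar\rho$.

We now choose the depths at random. Let $t_l=\phi(\tau_l)$, where $\tau_1,\dots,\tau_M$ are independent with the following law. With probability $c$ we have $\tau_l=-\log M$; then $t_l=0$ and we call the corner *intact*. The remaining mass has density $cqe^{-\tau}/M$ on $[-2Y,Y]$, where $q=e^{\sqrt T}$. The normalizing constant satisfies $0\le1-c\le qe^{2Y}/M$, which is negligible.

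Let $S_l=\tau_l+\eta_l$, where the $\eta_l$ are standard exponential variables, independent of each other and of $\tau$. Write $S=(S_1,\dots,S_M)$, and let $U$ be an auxiliary random element independent of $(\tau,S)$. The next lemma bounds the Bayes risk in this sequence model. Put
$$\varepsilon=T^{-1/2},\qquad\xi_n=-\log(e^{-\xi}+5\varepsilon).$$

**LEMMA 3.** *There are numbers $\varepsilon_n\to0$ with the following property. For any functions $\hat t_1,\dots,\hat t_M$ of $(S,U)$ with values in $[0,\bar\rho]$, the variable $Z=(\max_l|\hat t_l-t_l|-r_n)/b_n$ satisfies*
$$Ew(Z)\ge\inf_{a\in\mathbb R}Ew(\max\{a,2\xi_n-a\}-\varepsilon_n)-o(1).$$

**PROOF.** Given $(S,U)$, the $\tau_l$ are independent. Let $I=\{l:|S_l|\le Y\}$. For $|s|\le Y$, an intact corner contributes $ce^{-s}/M$ to the density of $S_l$ at $s$. The joint density of $(\tau_l,S_l)$ at $(\tau,s)$ is $cqe^{-s}/M$ for $-2Y\le\tau\le s$. Hence, for $l\in I$, the posterior probability that corner $l$ is intact is
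$$\beta_l=\frac1{1+q(S_l+2Y)}\le\frac1q.$$
The remaining posterior mass is uniform on $[-2Y,S_l]$, with density $q\beta_l\ge1/(4Y)$.

For $|y|\le Y$ put
$$\Lambda(y)=\sum_{l\in I:\,S_l>y}\beta_l.$$
This is a sum of independent terms bounded by $1/q$. Its mean is $c(e^{-y}-e^{-Y})$, so its variance is at most $e^Y/q$. Apply Chebyshev's inequality on a grid of mesh at most $\varepsilon e^{-Y}$; the number of grid points is polynomial in $T$. Since $\Lambda$ is monotone, the event
$$\mathscr E=\{\Lambda(y)\ge e^{-y}-4\varepsilon\text{ for all }|y|\le Y\}$$
has a complement of negligible probability.

Fix $(S,U)$ in $\mathscr E$; until the last paragraph of the proof, probabilities are conditional. Let $k=\lceil T\rceil$. We have $\#I\ge q\Lambda(-Y)>k$. Let $I_0\subset I$ consist of $k$ indices with the largest values of $\phi(S_l)-\hat t_l$. Write the smallest of these $k$ values as $r_n+ab_n$. Then $a$ is a function of $(S,U)$, and $|a|=O(T)$.

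First consider $I_0$. The probability that no $l\in I_0$ has $\tau_l\ge S_l-\varepsilon$ is at most $\exp(-k\varepsilon/(4Y))$, which is negligible. If such an $l$ exists, (15) gives
$$t_l-\hat t_l\ge\phi(S_l)-\hat t_l-o(b_n)\ge r_n+(a-o(1))b_n. \tag{16}$$

Next consider $I\setminus I_0$. Let $\zeta$ be the largest $S_l$ among the intact corners in this set, with $\zeta=-Y$ if there is none. For $|y|\le Y$,
$$P\{\zeta\le y\}=\prod_{l\in I\setminus I_0:\,S_l>y}(1-\beta_l)\le\exp(-\Lambda(y)+k/q)\le\exp(-e^{-y}+5\varepsilon).$$
On the other hand, $P\{\xi_n\le y\}=\min\{1,\exp(-e^{-y}+5\varepsilon)\}$ for all $y$, and this equals 1 for $y\ge Y$. Hence $\zeta$ is stochastically larger than $\xi_n$. Also, $P\{\zeta=-Y\}$ is negligible. If $\zeta>-Y$, the index $l$ attaining $\zeta$ has $t_l=0$, and
$$\hat t_l-t_l\ge\phi(\zeta)-r_n-ab_n=r_n+(2\zeta-a-o(1))b_n. \tag{17}$$

The remainders in (16) and (17) have nonrandom bounds. Thus
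$$Z\ge\max\{a,2\zeta-a\}-\varepsilon_n$$
outside an event of negligible probability. Both sides are always $O(T)$, and $w$ grows polynomially, so this event changes the expected loss by $o(1)$. By stochastic domination, the conditional mean of $w(Z)$ on $\mathscr E$ is at least the infimum in the lemma, less $o(1)$.

This infimum is bounded in $n$, because $-\log(e^{-\xi}+1)\le\xi_n\le\xi$. The complement of $\mathscr E$ contributes $o(1)$, and the lemma follows. □

**PROOF OF THE LOWER BOUND (3).** We first show that a sample from $G_t$ can be simulated from $S$. Consider a Poisson process of intensity $\nu$ on $G_t$. Its restriction to $G_*$ has a law free of $t$. The map $x\mapsto\nu\kappa|x-u_l|^d-\log M$ sends its points in $W_l$ to a unit-rate Poisson process starting at $\tau_l$ and stopped at $\nu\kappa\bar\rho^d-\log M$. The directions $(x-u_l)/|x-u_l|$ are independent marks whose law is free of $t$.

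Before stopping, the first point of the unit-rate process has the law of $S_l$, and the later gaps are standard exponential. So the entire process on $G_t$ can be generated from $(S,U)$ without knowledge of $t$. By (14), the mean number of its points is at least $n+n^{2/3}$. Except with negligible probability we can therefore select $n$ of them at random, and these form a uniform sample from $G_t$. In the exceptional case use any fixed $n$ points.

Apply an estimator $\hat G_n$ to this sample, and put $\hat t_l=\min\{\operatorname{dist}(u_l,\hat G_n),\bar\rho\}$. By Lemma 2,
$$H(\hat G_n,G_t)\ge\max_l|\hat t_l-t_l|.$$
Since $|Z|=O(T)$, the exceptional case changes $Ew(Z)$ by $o(1)$. Bounding the maximal risk by the Bayes risk and using Lemma 3, we get
$$\sup_{G\in\mathscr G}R(G,\hat G_n)\ge\inf_aEw(\max\{a,2\xi_n-a\}-\varepsilon_n)-o(1).$$

Choose $a_n$ which attains the infimum to within $1/n$. Any subsequence has a further subsequence along which $a_n\to a\in[-\infty,\infty]$. We have $\xi_n\to\xi$, and the integrands are bounded below by the integrable variable $w(-\log(e^{-\xi}+1)-1)$. By Fatou's lemma, the lower limit is at least $J(w,a)$ if $a$ is finite, and at least $w(+\infty)\ge J(w,0)$ otherwise. This proves (3). □

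## 5. An efficient estimator

Let $D_n=H(F_n,G)$. Since $F_n\subseteq G$ and $K$ is convex,
$$H(F_n^r,G)\le\max\{r,D_n-r\},\qquad r\ge0. \tag{18}$$
So we need a sharp bound for $D_n$ which is uniform over $\mathscr G$.

Let $\mathscr M$ be the set of minimal points of $G$. By (1), $\mathscr M\subseteq[0,1-\Delta]^d$, so $W(u,\rho)\subseteq G$ for $u\in\mathscr M$ and $\rho\le\Delta$. The function
$$\operatorname{dist}(u,F_n)=\min_i|(X_i-u)_+|,\qquad u\in K,$$
is nonincreasing. Every point of $G$ lies above a minimal one, and hence
$$D_n=\sup_{u\in\mathscr M}\operatorname{dist}(u,F_n).$$

The difference $x$ of two minimal points satisfies $\|x\|\le\operatorname{osc}x$. By (8), every subset of $\mathscr M$ therefore contains an $h$-net of itself with at most $Ch^{-(d-1)}$ points, for $0<h\le1$. For $h=2b_n$, this number is at most $CT^de^T$ by (7).

**LEMMA 4.** *There are $\varepsilon_n\to0$ and a negligible sequence $\varepsilon_n'$ such that, for all $G\in\mathscr G$,*
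$$P_G\{D_n>\rho(y)\}\le Ce^{-y/2},\qquad y\ge Y, \tag{19}$$
$$P_G\{D_n>\rho(y)\}\le1-\exp\{-(1+\varepsilon_n)e^{-y}\}+\varepsilon_n',\qquad|y|\le Y. \tag{20}$$

**PROOF.** If $D_n>\rho(y)$, then some point $u$ of a $2b_n$-net of $\mathscr M$ has no observation in $W(u,\rho(y-1))$. For $\rho(y)\le\Delta$, (6) bounds the probability of this by
$$CT^de^Te^{-T-y+1}\le C'e^{-y/2},\qquad y\ge Y.$$
For $\rho(y)>\Delta$, sectors of radius $\Delta/2$ give the bound $e^{-cn}$ with some $c>0$. This suffices because $D_n\le d$, so that only $y\le d/b_n=o(n)$ matter. Thus (19) holds.

Now let $|y|\le Y$, and put
$$\rho=\rho(y),\qquad\delta=T^{-2/3},\qquad\eta=1/\log T,\qquad\rho'=(1-\eta)\rho.$$
Call $u\in\mathscr M$ *blunt* if there are $v\in\mathscr M$ and an index $j$ with
$$|(v-u)_+|\le\rho',\qquad u_j-v_j>\delta\rho.$$
Call the other minimal points *sharp*.

*Step 1: blunt points.* With $u,v,j$ as above, consider the box
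$$v_j\le x_j\le v_j+\delta\rho,\qquad0\le x_i-\max\{u_i,v_i\}\le\eta\rho/(2d)\quad(i\ne j).$$
It lies in $[v,\mathbf 1]\subseteq G$, and it is disjoint from every sector at $u$. Its points satisfy
$$|(x-u)_+|\le\rho'+\eta\rho/2\le\rho(y-1).$$
Its measure is $\delta\rho\,(\eta\rho/(2d))^{d-1}\ge T^{1/4}/n$. If $\operatorname{dist}(u,F_n)>\rho(y-1)$, then both this box and $W(u,\rho(y-1))$ are empty.

Apply this to a $2b_n$-net of the blunt points which consists of blunt points. The probability that some blunt point is farther than $\rho$ from $F_n$ is at most $CT^d\exp(-y-T^{1/4})$. This is negligible.

*Step 2: clusters of sharp points.* Let $u,v$ be sharp, with $|(v-u)_+|\le\rho'$. Since $u$ is sharp, $\|(u-v)_+\|\le\delta\rho$. Hence $|(u-v)_+|\le\rho'$, and since $v$ is sharp, $\|(v-u)_+\|\le\delta\rho$. Any two sharp points therefore satisfy
$$\|u-v\|\le\delta\rho\qquad\text{or}\qquad\min\{|(u-v)_+|,|(v-u)_+|\}>\rho'.$$
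As $2d\delta\rho<\rho'$, the first relation is an equivalence. Call its classes *clusters*.

Choose one point $u_l$ from each cluster. By (8) there are finitely many, say $M$, and $\{u_l/\rho'\}$ is separated. Put $V=1-\operatorname{mes}(G)$. The set $[0,u_l]\setminus\{u_l\}$ is disjoint from $G$, so (9) gives
$$\operatorname{vol}(\{u_l/\rho'\})\le(V+d\rho)/\rho'^{\,d}.$$
The right side tends to infinity uniformly in $V\ge0$. By Proposition 1,
$$M\le(1+o(1))\,\theta\,(V+d\rho)^\alpha\rho^{-(d-1)}. \tag{21}$$

*Step 3: one set for each cluster.* Let $z$ be the coordinatewise infimum of cluster $l$, and put $W_l'=G\cap W(z,\rho)$. If $X_i\in W'_l$, then $|(X_i-u)_+|\le|X_i-z|<\rho$ for every $u$ in the cluster.

The cluster lies in $[z,z+\delta\rho\mathbf 1]$. Suppose that $x\in W(z,\rho)$ has $x_j>z_j$ for some $j$, and $x_i\ge z_i+\delta\rho$ for all $i\ne j$. The cluster contains a point $u$ with $u_j<x_j$. Then $u\le x$, and so $x\in G$. Up to a null set, a point of $W(z,\rho)\setminus G$ must therefore have two coordinates within $\delta\rho$ of those of $z$. Consequently,
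$$\operatorname{mes}(W_l')\ge(\kappa-d^2\delta^2)\rho^d. \tag{22}$$

*Step 4: hitting all the sets.* Extend the sample to an infinite sequence, and keep its first $n_0$ terms, where $n_0$ is an independent Poisson variable with mean $n'=n-n^{2/3}$. These terms form a Poisson process on $G$ of intensity $n'/(1-V)\ge n'(1+V)$. They are all among $X_1,\dots,X_n$, except with negligible probability.

By (6) and $T\delta^2\to0$,
$$T':=n'(\kappa-d^2\delta^2)\rho^d=T+y+o(1).$$
By (22), the process misses a given $W_l'$ with probability at most $\gamma=e^{-T'(1+V)}=o(1)$. Since $x^\alpha e^{-T'x}\le(\alpha/(eT'))^\alpha$ for $x\ge0$, and $T'\rho\to0$, relations (21) and (7) yield
$$M\gamma\le(1+o(1))\,\theta\rho^{-(d-1)}e^{-T'}\Big(\frac\alpha{eT'}\Big)^\alpha=(1+o(1))e^{-y}.$$

Increasing events of a Poisson process are positively correlated, by the Harris–FKG inequality [Last and Penrose (2017), Chapter 20]. So the process hits every $W'_l$ with probability at least
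$$(1-\gamma)^M\ge\exp\{-(1+o(1))e^{-y}\}.$$
When the sample hits every $W_l'$, all sharp points are within $\rho$ of $F_n$. Together with Step 1, this proves (20). □

**PROOF OF THE UPPER BOUND (4).** Put $\zeta_n=(D_n-2r_n)/(2b_n)$. Lemma 4 implies
$$\sup_GP_G\{\zeta_n>y\}\le Ce^{-y/2},\qquad y\ge0, \tag{23}$$
and, for each fixed real $y$,
$$\limsup_{n\to\infty}\sup_GP_G\{\zeta_n>y\}\le P\{\xi>y\}.$$
Let $f(y)=w(\max\{a,2y-a\})$. This function is continuous, nondecreasing, of polynomial growth, and constant for $y\le a$. By (18),
$$R(G,F_n^{r_n+ab_n})\le E_Gf(\zeta_n)=w(a)+\int_a^\infty P_G\{\zeta_n>y\}\,df(y).$$
The bound (23) allows us to take the upper limit under the integral, uniformly in $G$. The result is at most $Ef(\xi)=J(w,a)$. This proves (4) and completes the proof of Theorem 1. □

## 6. Deficiency of the first-order efficient estimator

Put $r_n^*=(\alpha\log n/(\omega n))^{1/d}$ and $G_n^*=F_n^{r_n^*}$. For $d=p=2$, this is the efficient estimator of KST. By (2), $r_n^*=r_n+a_n^*b_n$ with
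$$a_n^*=2\alpha\log\log n+O(1).$$

**THEOREM 2.** *In the setting of Theorem 1,*
$$\sup_{G\in\mathscr G}E_GH(G_n^*,G)=r_n^*+o(b_n).$$
*This exceeds the minimax mean error by $(2\alpha\log\log n+O(1))\,b_n$.*

**PROOF.** By (18) and (23),
$$E_GH(G_n^*,G)\le r_n^*+2b_nE_G(\zeta_n-a_n^*)_+=r_n^*+o(b_n).$$
For the converse, take $G=\{x\in K:\|x\|\ge1-\Delta\}$ and $h=n^{-1}\log^2n=o(b_n)$. With probability $1-o(1/T)$, some observation $X_i$ falls in the box
$$[1-\Delta,1-\Delta+h]\times[0,(1-\Delta)/2]^{d-1}.$$
Then $X_i-r_n^*e_1$ belongs to $G_n^*$ and is at distance at least $r_n^*-h$ from $G$. Since $r_n^*=O(Tb_n)$, the first statement follows. The second follows from (5). □

In the spirit of Hodges and Lehmann (1970), we may ask how many observations $m$ an optimal estimator needs in order to match the maximal mean error of $G_n^*$. Equating (5) at sample size $m$ with the value in Theorem 2 gives
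$$\frac mn=1-\frac{2\log\log n}{\log n}+O\Big(\frac1{\log n}\Big).$$
The leading correction does not depend on the dimension or on the norm.

## 7. Extension to nonuniform densities

Let $Q$ be a continuous, strictly positive function on $K$. Suppose now that the observations have density
$$f_G(x)=Q(x)I\{x\in G\}\Big/\int_GQ.$$
For this model in the plane, KST showed that $F_n$ converges at the optimal rate, without finding the minimax constant. Define
$$\Gamma=\max_{u\in[0,1-\Delta]^d}\frac1{Q(u)}\int_{K\setminus[0,u]}Q,\qquad c_Q=\Big(\frac{\alpha\Gamma}\omega\Big)^{1/d},\qquad\psi_n=\Big(\frac{\log n}n\Big)^{1/d}.$$
With $h=1/\log n$ and $\max\varnothing=0$, put
$$\hat\Gamma=\max_{i:\,\|X_i\|\le1-\Delta+h}\frac{h^d\,\#\{k:X_k\notin[0,X_i]\}}{\#\{k:X_k\in[X_i,X_i+h\mathbf 1]\}},\qquad\hat r=\Big(\frac{\alpha\hat\Gamma}\omega\Big)^{1/d}\psi_n.$$
The estimator $F_n^{\hat r}$ uses $\Delta$, but it does not use $Q$.

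**THEOREM 3.** *For every continuous $Q>0$ on $K$ and every loss function $w$,*
$$\lim_{n\to\infty}\inf_{\hat G_n}\sup_{G\in\mathscr G}E_Gw\big(H(\hat G_n,G)/\psi_n\big)=w(c_Q),$$
*where the estimators may depend on $Q$. The estimator $F_n^{\hat r}$ attains this limit.*

**PROOF.** *Lower bound.* We use the conditioning argument from Lemma 1 of KST, at the least favourable location. Fix $0<c<c_Q$. By continuity, there are a point $u\in(0,1-\Delta)^d$ and a cube $B=[u-\varepsilon\mathbf 1,u]\subset K$, with $\varepsilon>0$, such that
$$\gamma:=\omega c^d\max_BQ\Big/\int_{K\setminus[0,u]}Q<\alpha.$$
Put $\bar\rho=2c\psi_n$. From a translate of $\bar\rho\{b\in\mathbb Z^d:\sum_jb_j=0\}$ choose $M\ge c'\psi_n^{-(d-1)}$ points $u_l$ with $[u_l,u_l+\bar\rho\mathbf 1]\subseteq B$, where $c'>0$ is a constant. In Lemma 2, let $G^0$ correspond to $t=0$, and let $G^l=G^0\setminus W_l$ correspond to $t=\bar\rho e_l$. Write $P_l$ for the law of the sample under $G^l$.

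The sets $G^1,\dots,G^M$ are at Hausdorff distance at least $\bar\rho$ from each other. So the events $A_l=\{H(\hat G_n,G^l)<c\psi_n\}$ are disjoint. Since $G^0\supseteq K\setminus[0,u]$, we have $P_0\{X_1\in W_l\}\le\gamma\log n/n$. Moreover, $P_l$ is $P_0$ conditioned on $W_l$ being empty. Hence
$$1\ge\sum_{l=1}^MP_0(A_l)\ge M\Big(1-\frac{\gamma\log n}n\Big)^n\min_{1\le l\le M}P_l(A_l).$$
The factor before the minimum tends to infinity because $\gamma<\alpha$. Thus the lower limit of the minimax risk is at least $w(c)$. Let $c\uparrow c_Q$.

*Upper bound.* Put
$$\Gamma_G=\sup_{u\in\mathscr M}\frac1{f_G(u)},\qquad c_G=\Big(\frac{\alpha\Gamma_G}\omega\Big)^{1/d}.$$
For $u\in\mathscr M$, the set $G\cap[0,u]$ is a single point, so $\Gamma_G\le\Gamma$. Since $\operatorname{mes}(G)\ge\Delta$, the densities $f_G$ are bounded above and below on $G$ by positive constants, uniformly in $G$.

Let $\mathscr B$ be the event that the empirical and true probabilities of every box differ by at most $n^{-1/3}$. Boxes form a Vapnik–Chervonenkis class. The inequality of Vapnik and Chervonenkis (1971) therefore bounds the probability of the complement by $Cn^Ce^{-n^{1/3}/C}$.

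If $x\in G$ and $\|x\|\le1-\Delta+h$, the box $[x,x+h\mathbf 1]$ lies in $G$ and has probability $(1+o(1))h^df_G(x)$. Thus, on $\mathscr B$, the $i$th ratio in the definition of $\hat\Gamma$ equals
$$\frac1{Q(X_i)}\int_{G\setminus[0,X_i]}Q+o(1),$$
uniformly in $i$. By uniform continuity, this is at most $\Gamma+o(1)$. On $\mathscr B$, for each $u\in\mathscr M$ some $X_i$ lies in $[u,u+h\mathbf 1]$. Then $\operatorname{mes}(G\cap[0,X_i])\le dh$, so the $i$th ratio is $1/f_G(u)+o(1)$. Consequently,
$$c_G-o(1)\le\hat r/\psi_n\le c_Q+o(1)\qquad\text{on }\mathscr B. \tag{24}$$

Fix $\varepsilon>0$. For $u\in\mathscr M$, the sector $W(u,(2c_G+\varepsilon)\psi_n)$ has probability at least $(\alpha+\varepsilon')\log n/n$, where $\varepsilon'>0$ does not depend on $G$ or $u$. There is an $\varepsilon\psi_n$-net of $\mathscr M$ with $O(n^\alpha)$ points. Hence
$$\sup_GP_G\{D_n>(2c_G+2\varepsilon)\psi_n\}\to0.$$
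By (18) and (24), $H(F_n^{\hat r},G)\le(c_Q+3\varepsilon)\psi_n$ with probability tending to 1, uniformly in $G$.

Finally, a $\psi_n$-net gives, for $t>0$ and some constant $c''>0$,
$$P_G\{D_n>(t+1)\psi_n\}\le Cn^\alpha\exp\big(-c''n\min\{t\psi_n,\Delta\}^d\big).$$
As $D_n\le d$, all moments of $D_n/\psi_n$ are bounded uniformly in $n$ and $G$. The same holds for $H(F_n^{\hat r},G)/\psi_n$, by (18) and (24) on $\mathscr B$ and by $H\le d$ on its complement. So the upper limit of the maximal risk is at most $w(c_Q+3\varepsilon)$. Let $\varepsilon\to0$. □

For constant $Q$ we have $\Gamma=1$, and for $p=2$ the number $c_Q$ is then the constant of KST. Theorem 3 concerns the leading term only; the expansion in Theorem 1 is proved for uniform observations.
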